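# Minimax Limits of Kernel Balancing for Compositional Treatments Beyond the Tensor Product RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel balancing estimates the linear projection of a compositional treatment effect at the $\sqrt n$ rate when the oracle weights are bounded and the outcome function lies in a tensor product reproducing kernel Hilbert space (RKHS). The latter condition says that the operator coupling treatment and covariate features is Hilbert–Schmidt. We determine how far it can be relaxed.

Let the singular values of this operator be bounded by $1=s_1\ge s_2\ge\cdots$, and put $R_t^2=\sum_{j\le t}s_j^2$. Assume a nondegenerate treatment, bounded noise variance, and oracle weights bounded above. For all bounded kernels, the balancing estimator has error $O_p(R_n/\sqrt n)$. For one explicit pair of bounded kernels and every sequence $(s_j)$, no estimator improves on this uniformly by more than a power of $\log n$. For that pair, uniform $\sqrt n$-consistency is possible if and only if $\sum_j s_j^2<\infty$, and uniform consistency is possible if and only if $s_j\to0$.

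If the weights are also bounded below, the minimax rate for the same pair becomes $R_{\sqrt n}/\sqrt n$, up to a factor $n^{o(1)}$. Small weights can therefore make the difference between the rate $n^{-1/4}$ and the absence of any uniformly consistent estimator. We also find both minimax exponents for Matérn kernels with polynomial singular value bounds.

## 1 Introduction

A day is divided among activities, and a budget among competing uses. When such a division is the treatment in an observational study, its effect can be summarized by projecting the mean potential outcome onto the vector of shares. Differences between the resulting coefficients describe reallocations. S. Kim and J. Wang (2026), henceforth KW, estimate these coefficients by kernel balancing. They obtain $\sqrt n$-consistency with no smoothness condition on the oracle weights, which need only be bounded above. In exchange, the outcome function must belong to a tensor product RKHS.

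This requirement restricts the interaction between treatment and covariates. Write the outcome function as $m(a,x)=\langle\phi(a),T\psi(x)\rangle$, where $\phi$ and $\psi$ are the two feature maps. The expression makes sense for every bounded operator $T$, but it belongs to the tensor product space only if $T$ is Hilbert–Schmidt. For example, suppose that $x$ is a recommended composition and $m(a,x)=e^{-\|a-x\|}$ rewards adherence to it. With exponential kernels, $T$ is the identity, which is not even compact. Known oracle weights would give the $\sqrt n$ rate for every bounded $T$, so it is natural to ask whether the Hilbert–Schmidt condition is needed when they are unknown.

Existing kernel analyses mainly give sufficient conditions. These include results for balancing weights (Wong and Chan, 2018; Hirshberg and Wager, 2021) and for dose-response curves with an outcome function in an RKHS (Singh et al., 2024; S.-J. Kim and K. Wang, 2026). Yu and Szepesvári (2012) treat outcome functions outside the RKHS through their approximation error, and our upper bound follows that idea. Mou et al. (2023) prove instance-dependent lower bounds with the assignment mechanism held fixed. Under bounded weights, those bounds are of order at most $n^{-1/2}$.

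Slower rates require lower bounds that vary the assignment mechanism, as in Robins and Ritov (1997) and Robins et al. (2009). The closest result to ours is that of Zeng et al. (2024). For a binary treatment and $d\lesssim n\log n$ covariate categories, they prove a lower bound of order $d/(n\log n)$ by moment matching (Lepski et al., 1999; Wu and Yang, 2019). Aronow and Lopatto (2026) use moment matching for variance estimation under a rough design. We use this technique under two further constraints: the target population is the product of the marginals of the unknown design, and the outcome function must respect an arbitrary bound on each singular value.

In this paper, we show that the Hilbert–Schmidt condition is the exact limit, among conditions given by a unitarily invariant norm, of a $\sqrt n$ theory valid for all bounded kernels. Beyond that limit, we find the minimax rate for the least favorable kernels up to logarithms. The unmodified KW estimator attains it without knowledge of the singular values.

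The hard distributions oversample a hidden set of treatment–covariate pairs, so that some oracle weights are close to zero. Excluding such weights changes the exponent. That apparently helpful extra data can hurt is familiar from semirandom models (Blum and Spencer, 1995; Moitra et al., 2016). A related distinction between product and nonproduct sampling occurs in matrix completion (Foygel et al., 2011).

Section 2 defines the estimator and the outcome classes. Section 3 states the assumptions and main results, and Section 4 treats Matérn kernels. The constructions and proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal Framework and Balancing Estimator

We observe $n$ independent copies of $(A,X,Y)$. The treatment lies in the simplex $\mathcal A\subset\mathbb R^L$, with $L\ge2$, and the covariates lie in $\mathcal X=[0,1]^p$. Let $P$ be the law of $(A,X)$, let $Q=P_A\otimes P_X$, and let $m(a,x)=\mathbb E[Y\mid A=a,X=x]$. Under consistency, positivity and no unmeasured confounding, the projection coefficients and the oracle weight are

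$$
\beta^*=\Sigma^{-1}\int a\,m(a,x)\,dQ(a,x),\qquad \Sigma=\mathbb E[AA^\intercal],\qquad w^*=\frac{dQ}{dP}.
$$

Let $K_A$ and $K_X$ be measurable kernels bounded by one, with separable RKHSs $\mathcal H_A$ and $\mathcal H_X$. Put $\mathcal H=\mathcal H_A\otimes\mathcal H_X$ and $\hat\Sigma=n^{-1}\sum_iA_iA_i^\intercal$. Define

$$
S(w,f)=\Big\|\hat\Sigma^{-1}\frac1n\sum_iA_i\Big\{w_if(A_i,X_i)-\frac1n\sum_jf(A_i,X_j)\Big\}\Big\|_2^2 .
$$

For fixed $\lambda>0$, the KW weights and estimator are

$$
\hat w=\underset{w\in\mathbb R^n_+}{\operatorname{argmin}}\Big\{\sup_{\|f\|_{\mathcal H}\le1}S(w,f)+\frac{\lambda}{n^2}\sum_iw_i^2\|\hat\Sigma^{-1}A_i\|_2^2\Big\},\qquad
\hat\beta=\hat\Sigma^{-1}\frac1n\sum_i\hat w_iA_iY_i. \tag{1}
$$

We set $\hat\beta=0$ if $\hat\Sigma$ is singular.

### 2.2 Operator Representation of the Outcome Function

Let $\phi(a)=K_A(a,\cdot)$ and $\psi(x)=K_X(x,\cdot)$. For a bounded operator $T:\mathcal H_X\to\mathcal H_A$, define

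$$
m_T(a,x)=\langle\phi(a),T\psi(x)\rangle,\qquad s_j(T)=\inf\{\|T-F\|_{op}:\operatorname{rank}F<j\}.
$$

Then $|m_T|\le s_1(T)$. Moreover, $m_T\in\mathcal H$ exactly when $T$ is Hilbert–Schmidt, in which case $\|m_T\|_{\mathcal H}^2=\|T\|_{HS}^2=\sum_js_j(T)^2$.

An *envelope* is a sequence $s$ with $1=s_1\ge s_2\ge\cdots\ge0$. For real $t\ge1$, write

$$
R_t=\Big(\sum_{j\le t}s_j^2\Big)^{1/2}.
$$

## 3 Theoretical Properties

### 3.1 Assumptions

Fix any $C_w>1$ and any $c_A\in(0,c_L]$, where $c_L>0$ is the constant of Lemma 2 and depends only on $L$.

**Assumption 1 (Nondegenerate Treatment).** $\Sigma\succeq c_AI$.

**Assumption 2 (Bounded Noise Variance).** $\operatorname{Var}(Y\mid A,X)\le1$.

**Assumption 3 (Weights Bounded Above).** $Q\ll P$ and $w^*\le C_w$.

**Assumption 4 (Singular Value Envelope).** $m=m_T$ for some $T$ with $s_j(T)\le s_j$ for all $j$.

The first three assumptions are those of KW, with the noise level normalized. The fourth replaces membership in $\mathcal H$. We do not impose their entropy condition.

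Let $\mathcal P(s)$ be the set of laws satisfying Assumptions 1–4. Let $\mathcal P_\circ(s)$ be the subset on which also $w^*\ge1/C_w$, $P$-almost surely. To compare with results stated in probability, define the minimax error by

$$
\mathfrak r_n(\mathcal P)=\inf\Big\{t>0:\ \sup_{\mathcal P}\Pr\big(\|\tilde\beta-\beta^*\|_2>t\big)\le\tfrac14\ \text{ for some estimator }\tilde\beta\Big\}.
$$

The lower bounds require kernels that can distinguish many cells. Below, $a_1$ denotes the first coordinate function on $\mathcal A$.

**Assumption 5 (Localization).** There are $\alpha_A,\alpha_X\ge0$ and $C_0\ge1$ with $\|a_1\|_{\mathcal H_A}\le C_0$ and $\|1\|_{\mathcal H_X}\le C_0$ for which the following holds. For all $N,r\ge1$, there are disjoint sets $I_1,\dots,I_N\subset\mathcal A$ and disjoint sets $J_1,\dots,J_r\subset\mathcal X$, all of positive volume, and functions $u_i\in\mathcal H_A$ and $v_j\in\mathcal H_X$, such that:

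1. $u_i=a_1\mathbf 1\{i=i'\}$ on $I_{i'}$, and $v_j=\mathbf 1\{j=j'\}$ on $J_{j'}$.
2. For all coefficient vectors $c$, $\|\sum_ic_iu_i\|_{\mathcal H_A}\le C_0N^{\alpha_A}\|c\|_2$ and $\|\sum_jc_jv_j\|_{\mathcal H_X}\le C_0r^{\alpha_X}\|c\|_2$.
3. The treatment law $N^{-1}\sum_i\operatorname{Unif}(I_i)$ satisfies Assumption 1.

We write $\gamma=\alpha_A+\alpha_X$. By Lemma 2, Assumption 5 holds with $\gamma=0$ for the *partition kernels*

$$
K_A(a,a')=\frac{a^\intercal a'}2\Big(1+\sum_{i\ge1}\mathbf 1_{I_i}(a)\mathbf 1_{I_i}(a')\Big),\qquad
K_X(x,x')=\frac12\Big(1+\sum_{j\ge1}\mathbf 1_{J_j}(x)\mathbf 1_{J_j}(x')\Big), \tag{2}
$$

where $I_i=\{a:2^{-i}<4\|a\|_2^2-3\le2^{1-i}\}$ and $J_j=\{x:2^{-j}<x_1\le2^{1-j}\}$. These kernels depend on neither $n$ nor $s$.

Constants $c,C$ and thresholds for $n$ may depend on $L,c_A,C_w,\lambda$ and the constants in Assumption 5. They do not depend on the envelope.

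### 3.2 Theoretical Results

We first record what balancing achieves outside $\mathcal H$.

**Theorem 1 (Convergence Rate Beyond the Tensor Product RKHS).** *For any kernels as in Section 2.1 and any envelope, the estimator (1) satisfies*

$$
\|\hat\beta-\beta^*\|_2=O_p\Big(\frac{R_n}{\sqrt n}\Big)\ \text{ uniformly over }\mathcal P(s),\qquad
\|\hat\beta-\beta^*\|_2=O_p\Big(\frac{R_{\sqrt n}}{\sqrt n}\Big)\ \text{ uniformly over }\mathcal P_\circ(s).
$$

The same $\lambda$ serves for every envelope and both classes. Our main result shows that the first rate is essentially the best possible.

**Theorem 2 (Minimax Lower Bound with Weights Bounded Above).** *Suppose Assumption 5 holds. For all sufficiently large $n$ and every envelope,*

$$
\mathfrak r_n(\mathcal P(s))\ \ge\ \frac{c\,R_{n/\log n}}{n^{1/2+\gamma}\,\log^6(eR_{n/\log n})}.
$$

*In particular, for the kernels (2),*

$$
\frac{c\,R_n}{\sqrt n\,\log^7n}\ \le\ \mathfrak r_n(\mathcal P(s))\ \le\ \frac{C\,R_n}{\sqrt n}.
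$$

The proof uses binary outcomes and a known treatment marginal, and it applies already to the single reallocation contrast $\beta_1^*-\beta_2^*$. The constant $C_w$ may be arbitrarily close to one. We have not optimized the logarithmic factors.

In the construction, each treatment cell oversamples a few hidden covariate cells. These have negligible mass under $Q$, but under $P$ their outcomes cancel the treatment effect. Repeated observations of a cell could expose them, so we randomize the number of hidden cells to match moments.

Moment matching calls for a signed mixture. Splitting that mixture into its positive and negative parts, as is usual, would give different treatment cells different baseline outcomes and create a large singular value. We instead average the signed mixture over many exchangeable components within each treatment cell. The average is positive except with exponentially small probability, and the baseline stays common to all cells.

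The factor $\log^6$ in Theorem 2 involves $R_{n/\log n}$ rather than $n$. The bound therefore detects arbitrarily slow divergence of $\sum_js_j^2$, which gives exact criteria.

**Theorem 3 (Necessity of the Hilbert–Schmidt Condition).** *For the kernels (2), the following hold.*

1. *$\mathfrak r_n(\mathcal P(s))=O(n^{-1/2})$ if and only if $\sum_js_j^2<\infty$.*
2. *$\mathfrak r_n(\mathcal P(s))\to0$ if and only if $s_j\to0$.*
3. *Let $\Phi$ be a norm on finitely supported sequences, invariant under permutations and sign changes, with $\Phi(1,0,\dots)=1$. Define $\mathcal P_\Phi$ by Assumptions 1–3 and the requirement that $m=m_T$ with $\sup_r\Phi(s_1(T),\dots,s_r(T),0,\dots)\le1$. Then $\mathfrak r_n(\mathcal P_\Phi)=O(n^{-1/2})$ if and only if $\sup_{x\ne0}\|x\|_2/\Phi(x)<\infty$.*

*The "if" statements hold for all kernels as in Section 2.1.*

Thus any unitarily invariant norm ball that permits $\sqrt n$-estimation for all bounded kernels is contained in a ball of the tensor product RKHS.

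**Remark 1.** For the kernels (2) and $1\le R\le\sqrt{n/\log n}$, take $s_j=\mathbf 1\{j\le R^2\}$. Theorem 2 and Lemma 1 place the minimax error over $\{\|m\|_\infty\le1,\ \|m\|_{\mathcal H}\le R\}$, under Assumptions 1–3, between $cR/\{\sqrt n\log^6(eR)\}$ and $CR/\sqrt n$. KW use augmentation to remove the term $\|m\|_{\mathcal H}/\sqrt n$ at a fixed $m$ that can be estimated in $\mathcal H$-norm. For these kernels, no estimator removes it uniformly.

The second rate in Theorem 1 is also nearly optimal.

**Theorem 4 (Minimax Lower Bound with Weights Bounded Above and Below).** *Suppose Assumption 5 holds. For all sufficiently large $n$, every envelope, and every even $r$ with $2\le r\le\sqrt n$,*

$$
\mathfrak r_n(\mathcal P_\circ(s))\ \ge\ e^{-C\sqrt{\log n}}\,s_{r+1}\,(r/n)^{1/2+\alpha_A}\,r^{-\alpha_X}.
$$

*For the kernels (2), $\mathfrak r_n(\mathcal P_\circ(s))\ge e^{-C\sqrt{\log n}}R_{\sqrt n}/\sqrt n$.*

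For the kernels (2) and $s_j\equiv1$, the minimax error is $n^{-1/4+o(1)}$ over $\mathcal P_\circ(s)$, and it is bounded away from zero over $\mathcal P(s)$. Theorem 4 determines the exponent over $\mathcal P_\circ(s)$, but it does not give an exact criterion for the $\sqrt n$ rate there.

## 4 Application to Matérn Kernels

The partition kernels are discontinuous and do not satisfy the entropy condition of KW. The loss of the $\sqrt n$ rate and the effect of small weights also occur for standard continuous kernels.

**Theorem 5 (Minimax Exponents for Matérn Kernels).** *Let $K_A$ and $K_X$ be Matérn kernels with smoothness parameters $\nu_A,\nu_X>0$. Let $s_j=j^{-q}$ with $q\ge0$, and put*

$$
\vartheta=\min\Big\{\frac12,\ q+\frac{\nu_A}{L-1}+\frac{\nu_X}{p}\Big\}.
$$

*Then*

$$
\mathfrak r_n(\mathcal P(s))=n^{-\vartheta+o(1)},\qquad \mathfrak r_n(\mathcal P_\circ(s))=n^{-1/4-\vartheta/2+o(1)}.
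$$

*For every $\epsilon>0$, the estimator (1), computed with sufficiently rough Matérn kernels, attains both exponents to within $\epsilon$.*

The table gives the exponents for exponential kernels ($\nu_A=\nu_X=1/2$) and $\|T\|_{op}\le1$, in the dimensions that KW use in their numerical work.

| Dimensions | Weights bounded above | Weights bounded above and below |
|---|---|---|
| $L=3,\ p=3$ | $5/12$ | $11/24$ |
| $L=3,\ p=4$ | $3/8$ | $7/16$ |
| $L=6,\ p=4$ | $9/40$ | $29/80$ |

## Appendix A. Additional Materials

### A.1 Cell Models

All lower bounds use the following laws. Take the cells of Assumption 5. Let $h,z\in\mathbb R^{N\times r}$ satisfy

$$
h_{ij}>0,\qquad \sum_jh_{ij}=1,\qquad |z_{ij}|\le h_{ij}.
$$

Given $0<\delta\le1/(2C_0^2)$ and a sign $\sigma\in\{-1,1\}$, generate one observation as follows.

1. Draw a row $i$ uniformly, and draw $A$ uniformly from $I_i$.
2. Given $A=a$, draw a column $j$ and an outcome $y\in\{-1,1\}$ with probability $\tfrac12(h_{ij}+\sigma\delta a_1y\,z_{ij})$.
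3. Draw $X$ uniformly from $J_j$.

For a baseline $\theta\in(0,1]$, put $M_{ij}=z_{ij}/h_{ij}-\theta$ and $\bar h_j=N^{-1}\sum_ih_{ij}$. Then $|M_{ij}|\le2$, and on $I_i\times J_j$,

$$
w^*=\bar h_j/h_{ij},\qquad m(a,x)=\sigma\delta a_1(\theta+M_{ij}).
$$

Let $e_1$ be the first coordinate vector. The projection of the function $a_1$ is $e_1$, so

$$
\beta^*=\sigma\delta(\theta e_1+\Sigma^{-1}\xi),\qquad
\xi=\frac1N\sum_{i,j}\bar h_jM_{ij}\,\mathbb E[AA^\intercal e_1\mid A\in I_i]. \tag{3}
$$

In particular, $\|\xi\|_2\le\max_i\sum_j\bar h_j|M_{ij}|$.

### A.2 Admissible Arrays

We call $(h,z)$ *admissible* if

- **(a)** $\bar h_j\le C_wh_{ij}$ for all $i,j$;
- **(b)** $2C_0^2N^{\alpha_A}r^{\alpha_X}\delta\,s_j(M)\le s_{j+1}$ for all $j$;
- **(c)** $\|\xi\|_2\le c_A\theta/4$.

Given a prior on $(h,z)$, let $\mathbb P^\sigma$ be the mixture law of the whole sample. Lemma 3 gives the lower bound $\delta\theta/4$ whenever $(h,z)$ is admissible with probability at least $0.9$ and $\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le0.1$.

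Throughout, $\eta=\min\{1/2,(C_w-1)/(C_w+1)\}$, so that $(1+\eta)/(1-\eta)\le C_w$. We write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. This quantity is subadditive over products, and $\operatorname{TV}\le H$.

## Appendix B. Proofs of Main Results

### Proof of Theorem 1

Fix an integer $r\ge1$. Since $s_{r+1}\le R_r/\sqrt r$, we can write $T=F+E$ with $\operatorname{rank}F\le r$ and $\|E\|_{op}\le2R_r/\sqrt r$. The inequality $s_j(F)\le s_j+\|E\|_{op}$ gives $\|F\|_{HS}\le3R_r$. Since $|m_E|\le\|E\|_{op}$, Lemma 1 with $r=n$ and $f=m_F$ proves the first claim.

For the second claim, take $r=\lfloor\sqrt n\rfloor$. The operators $\mathbb E[\phi(A)\otimes\phi(A)]$ and $\mathbb E[\psi(X)\otimes\psi(X)]$ have trace at most one. Let $(\mu_j)$ and $(\mu_k')$ be their eigenvalues, and let $E_{jk}$ be the entries of $E$ in their orthonormal eigenbases. Since $Q$ is a product measure,

$$
\|m_E\|_{L^2(Q)}^2=\sum_{j,k}\mu_j\mu_k'E_{jk}^2,
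$$

and the same formula holds for any bounded operator.

Let $E'$ retain the finitely many entries with $\mu_j\mu'_k\ge1/n$. Every row and column of $(E_{jk})$ has Euclidean norm at most $\|E\|_{op}$. Hence

$$
\frac{\|E'\|_{HS}^2}{n}+\|m_{E-E'}\|^2_{L^2(Q)}
=\sum_{j,k}E_{jk}^2\min\Big\{\frac1n,\mu_j\mu'_k\Big\}
\le\sum_{j,k}E_{jk}^2\frac{\mu_j+\mu'_k}{2\sqrt n}
\le\frac{\|E\|_{op}^2}{\sqrt n}\le\frac{8R_r^2}{n}.
$$

On $\mathcal P_\circ(s)$ we have $P\le C_wQ$. Lemma 1 with $f=m_{F+E'}$ completes the proof. ∎

### Proof of Theorem 2

Let $r_0=\lfloor n/(12\log n)\rfloor$ and $R=R_{r_0}$. The ratio $R_t^2/t$ is nonincreasing on the integers, so $cR_{n/\log n}\le R\le R_{n/\log n}$. It therefore suffices to prove the first bound with $R$ in place of $R_{n/\log n}$. By Lemma 4, we may assume that $R$ exceeds a large constant.

**Step 1: Column probabilities.** Let $r$ be the number of $j\in\{2,\dots,r_0\}$ with $s_j^2\ge R^2/(2r_0)$, and put $W=\sum_{j=1}^rs_{j+1}^2$. Then $R^2\ge W\ge R^2/2-1\ge R^2/4$. The probabilities $\pi_j=s_{j+1}^2/W$, for $j\le r$, are nonincreasing and satisfy

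$$
\frac{6\log n}{n}\le\pi_j\le\frac{4s_{j+1}^2}{R^2}\le\frac4{R^2}. \tag{4}
$$

Set

$$
N=n,\quad k=\lceil3\log R\rceil,\quad B=32k,\quad d=16k^4B,\quad
\theta=\frac{\eta}{(1-\eta)B},\quad \delta=\frac{R}{12C_0^2\,d\,n^{1/2+\gamma}}.
$$

Since $R\le\sqrt n$, we have $\delta\le1/(2C_0^2)$.

**Step 2: The prior.** Let $\rho$ be the signed measure of Lemma 5. A row consists of $B$ components, which are independent under a reference law. Component $b$ is generated by drawing

- an integer $t_b$ from $|\rho|/\|\rho\|_1$;
- an independent uniform sign $g_b$;
- $t_b$ independent columns from $\pi$, with empirical distribution $\hat\pi_b$.

We call the drawn columns *marked*. Each row has at most $d$ marked columns. Define the row by

$$
h(j)=(1-\eta)\pi_j+\frac\eta B\sum_{b=1}^B\hat\pi_b(j),\qquad
z(j)=\frac\eta B\Big(\pi_j-\sum_{b=1}^Bg_b\hat\pi_b(j)\Big). \tag{5}
$$

Since $\eta/B\le1-\eta$, we have $|z|\le h$. At unmarked columns $z/h=\theta$, so $M$ vanishes there.

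Write $\mathbb E_0$ for expectation under the reference law, and put

$$
D_b=\|\rho\|_1\operatorname{sign}\{\rho(t_b)\}(1+g_b),\qquad D=\frac1B\sum_bD_b.
$$

Then $\mathbb E_0D_b=\sum_t\rho(t)=1$ and $|D_b|\le4$. By Hoeffding's inequality, $D\le0$ has reference probability at most $e^{-B/32}$. The positive and negative parts of $D$ therefore satisfy

$$
\mathbb E_0D_+\ge1,\qquad \mathbb E_0D_-\le4e^{-k}. \tag{6}
$$

Under our prior, the $n$ rows are independent, and each has density $D_+/\mathbb E_0D_+$ with respect to the reference law. This density depends only on $(t_b,g_b)_{b\le B}$. Conditional on those variables, the drawn columns remain independent with law $\pi$.

**Step 3: Admissibility.** We use the following Chernoff bound. A sum of independent $[0,1]$ variables whose total mean is at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

Fix a column $j$. In each row, $B^{-1}\sum_b\hat\pi_b(j)$ has mean $\pi_j$, and $j$ is marked with probability at most $d\pi_j$. By (4) and a union bound, with probability at least $1-2/n$, every column satisfies

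$$
\bar h_j\le(1+\eta)\pi_j,\qquad \#\{i:j\text{ is marked in row }i\}\le2nd\pi_j.
$$

Work on this event. Condition (a) follows from $h_{ij}\ge(1-\eta)\pi_j$.

For $v\in\mathbb R^r$, the Cauchy–Schwarz inequality within each row gives

$$
\|Mv\|_2^2\le4d\sum_i\ \sum_{j\text{ marked in row }i}v_j^2\le8nd^2\sum_j\pi_jv_j^2.
$$

Thus $M^\intercal M\preceq8nd^2\operatorname{diag}(\pi)$. By (4), $s_j(M)\le6d\sqrt n\,s_{j+1}/R$. Since $r\le n$, the choice of $\delta$ gives (b).

Finally, $\bar h_j\le8/R^2$, so $\|\xi\|_2\le16d/R^2$. Both $d$ and $1/\theta$ grow only as powers of $\log R$. Hence (c) holds for large $R$.

**Step 4: Moment matching within a row.** Condition on all observed treatments. Their law depends on neither $\sigma$ nor $(h,z)$. The column labels and outcomes in different rows are then independent under $\mathbb P^\sigma$, and the position of $X$ within its cell carries no further information.

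Consider a row containing $l$ observations, with treatments $a^{(1)},\dots,a^{(l)}$. Given the row parameters, its column labels and outcomes have mass function

$$
F^\sigma=\prod_{u=1}^l\tfrac12\big\{h(j_u)+\sigma\delta a_1^{(u)}y_u\,z(j_u)\big\}.
$$

We claim that

$$
\mathbb E_0[DF^+]=\mathbb E_0[DF^-]\qquad\text{if }l\le k. \tag{7}
$$

The components are exchangeable, so $\mathbb E_0[DF^\sigma]=\mathbb E_0[D_1F^\sigma]$. Fix components $2,\dots,B$. Integrating against the factor $1+g_1$ sets $g_1=1$. The remaining expression is a polynomial of degree at most $l$ in $\hat\pi_1$. By Lemma 5, integrating the rest of component 1 replaces $\hat\pi_1$ by $\pi$.

After this replacement, (5) gives $z=-(\eta/B)\sum_{b\ge2}g_b\hat\pi_b$. Reversing the signs $g_2,\dots,g_B$ preserves their reference law, leaves $h$ unchanged, and reverses $z$. This proves (7).

**Step 5: Distance between the mixtures.** Since $|z|\le h$, we have $|\log(F^+/F^-)|\le2l\operatorname{artanh}\delta$. By subadditivity of $\tanh$ on $[0,\infty)$,

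$$
|F^+-F^-|\le\tanh(l\operatorname{artanh}\delta)\,(F^++F^-)\le l\delta\,(F^++F^-). \tag{8}
$$

The same inequality holds for the row mixtures $\bar F^\sigma=\mathbb E_0[D_+F^\sigma]/\mathbb E_0D_+$. Consequently,

$$
H^2(\bar F^+,\bar F^-)\le\sum\frac{(\bar F^+-\bar F^-)^2}{\bar F^++\bar F^-}\le l\delta\,\|\bar F^+-\bar F^-\|_1,
$$

and the last norm is always at most $2l\delta$.

If $l\le k$, then (7) and $D_+=D+D_-$ give

$$
\bar F^+-\bar F^-=\frac{\mathbb E_0[D_-(F^+-F^-)]}{\mathbb E_0D_+}.
$$

By (6) and (8), this difference has $\ell_1$ norm at most $8l\delta e^{-k}$. For every $l$, we conclude that

$$
H^2(\bar F^+,\bar F^-)\le8\delta^2l^2e^{l-k}.
$$

Each row count is $\operatorname{Binomial}(n,1/n)$, so $\mathbb E[l^2e^l]$ is bounded by an absolute constant. Summing over rows and averaging over the treatments yields

$$
H^2(\mathbb P^+,\mathbb P^-)\le Cn\delta^2e^{-k}\le CR^2e^{-k}\le C/R.
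$$

For large $R$, Lemma 3 applies and gives

$$
\mathfrak r_n(\mathcal P(s))\ge\frac{\delta\theta}4\ge\frac{cR}{k^6\,n^{1/2+\gamma}}.
$$

This proves the first claim. The second follows from Theorem 1, Lemma 2, and the inequalities $cR_n/\sqrt{\log n}\le R_{n/\log n}\le\sqrt n$. ∎

### Proof of Theorem 3

**Part 1.** Sufficiency follows from Theorem 1. If $\sum_js_j^2=\infty$, then $R_{n/\log n}\to\infty$, and Theorem 2 gives $\sqrt n\,\mathfrak r_n(\mathcal P(s))\to\infty$.

**Part 2.** If $s_j\to0$, then $R_n^2/n\to0$, and Theorem 1 applies. Otherwise, let $s_\infty=\inf_js_j>0$. Take $r=N$ and a uniformly random permutation $\tau$ of $\{1,\dots,N\}$. Set

$$
h_{ij}=\frac{1-\eta}N+\eta\mathbf 1\{j=\tau(i)\},\qquad
z_{ij}=\frac\eta N-\eta\mathbf 1\{j=\tau(i)\},\qquad
\theta=\frac\eta{1-\eta},\qquad \delta=\frac{s_\infty}{4C_0^2}.
$$

Then $\bar h_j=1/N$, and $M$ is a permutation matrix multiplied by a number of modulus at most 2. Conditions (a) and (b) hold. Since $\|\xi\|_2\le2/N$, condition (c) holds for large $N$.

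Fix $n$ and let $N\to\infty$. With probability at least $1-n^2/N$, the sampled rows are distinct. Their images under $\tau$ are then within total variation $n^2/N$ of independent uniform variables. Averaging over independent uniform images replaces $h_{ij}$ by $1/N$ and $z_{ij}$ by zero. Hence $\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le3n^2/N$. Lemma 3 gives $\mathfrak r_n(\mathcal P(s))\ge\delta\theta/4$ for every $n$.

**Part 3.** The norm $\Phi$ is monotone in the absolute values of the coordinates. If $\|x\|_2/\Phi(x)$ is bounded, then $|m|\le1$ and $\|m\|_{\mathcal H}$ is bounded on $\mathcal P_\Phi$. Lemma 1 with $f=m$ gives the $\sqrt n$ rate.

Otherwise, there are finitely supported, nonnegative, nonincreasing sequences $x$ with $\Phi(x)\le1$ and arbitrarily large $\|x\|_2$. The sequence $s=(1,x_1,x_2,\dots)$ is an envelope with $\Phi(s)\le2$. Halving $Y$ maps $\mathcal P(s)$ into $\mathcal P_\Phi$. Theorem 2 therefore gives

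$$
\liminf_{n\to\infty}\sqrt n\,\mathfrak r_n(\mathcal P_\Phi)\ge\frac{c\|s\|_2}{\log^6(e\|s\|_2)},
$$

and the right side can be made arbitrarily large. ∎

### Proof of Theorem 4

For the first claim, we may assume $s_{r+1}>0$. Let $k$ be the least even integer with $k\ge\sqrt{\log n}$. Let $N$ be the least even integer with $Nr\ge4ne^{2k}$, so that $N\ge r$.

Divide the $N\times r$ array into consecutive $2\times2$ blocks. Independently in each block, draw $U$ uniformly from $\{0,\dots,2k-1\}$, and set

$$
t=\eta\cos(\pi U/k),\qquad g=(-1)^U,\qquad h_{ij}=\frac{1+(-1)^{i+j}t}{r},\qquad z_{ij}=\frac g{2r}.
$$

Each row of $h$ sums to one, and $\bar h_j=1/r$. Hence $1/C_w\le w^*\le C_w$.

Expanding the cosine in exponentials gives

$$
\mathbb E[gt^l]=(\eta/2)^l\sum_{v=0}^l\binom lv\mathbf 1\{l-2v\equiv k\ (\mathrm{mod}\ 2k)\}.
$$

This quantity is nonnegative. It vanishes if $l<k$ or $l$ is odd, and it equals $2(\eta/2)^k$ if $l=k$. Therefore

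$$
\theta:=\mathbb E[z_{ij}/h_{ij}]=\tfrac12\sum_{l\ge0}\mathbb E[gt^l]
$$

does not depend on $(i,j)$ and lies in $[(\eta/2)^k,1]$.

Split $M$ into four submatrices according to the parities of $i$ and $j$. Each has independent, centered entries bounded by 2. Such a matrix, with both dimensions at most $N$, has operator norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). Since $\operatorname{rank}M\le r$, condition (b) holds with probability tending to one for

$$
\delta=c\,s_{r+1}N^{-1/2-\alpha_A}r^{-\alpha_X}.
$$

The vector $\xi$ is a sum of $Nr/4$ independent centered terms, each of norm at most $8/(Nr)$. Thus $\mathbb E\|\xi\|_2^2\le4/n$. Since $\theta\sqrt n\to\infty$, condition (c) also holds with probability tending to one.

The mixture likelihood factorizes over blocks. In a block with at most $k$ observations, the part of the likelihood that is odd in $\sigma$ is a linear combination of $gt^l$ with $l<k$. Its prior mean is zero. Hence $\mathbb P^+$ and $\mathbb P^-$ agree on the event that no block has more than $k$ observations. Each block has probability $4/(Nr)$, so

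$$
\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le n\Big(\frac{4n}{Nr}\Big)^k\le ne^{-2k^2}\le\frac1n.
$$

Lemma 3 and the bound $N\le Cne^{2k}/r$ prove the first claim.

For the second claim, choose $j\le\sqrt n$ maximizing $js_j^2$. Then $js_j^2\ge R_{\sqrt n}^2/(1+\log n)$. If $j\le2$, Lemma 4 suffices. Otherwise, apply the first claim with the largest even $r<j$, for which $r\ge j/2$ and $s_{r+1}\ge s_j$. ∎

### Proof of Theorem 5

By Lemma 2, Assumption 5 holds with $\alpha_A=\nu_A/(L-1)$ and $\alpha_X=\nu_X/p$. If $q+\gamma\ge1/2$, Lemma 4 gives both lower bounds. Otherwise $R_t\asymp t^{1/2-q}$. The lower bounds then follow from Theorem 2, and from Theorem 4 with $r\asymp\sqrt n$.

For the upper bounds, fix $\kappa\in(0,1)$. Let $\mathcal H_A'$ and $\mathcal H_X'$ be the Matérn spaces with smoothness $\kappa\nu_A$ and $\kappa\nu_X$, and with feature maps $\phi'$ and $\psi'$. By Lemma 2, the inclusions $\iota_A:\mathcal H_A\to\mathcal H_A'$ and $\iota_X:\mathcal H_X\to\mathcal H_X'$ satisfy

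$$
s_j(\iota_A)=O(j^{-(1-\kappa)\alpha_A}),\qquad s_j(\iota_X)=O(j^{-(1-\kappa)\alpha_X}).
$$

Since $\phi=\iota_A^*\phi'$ and $\psi=\iota_X^*\psi'$, the operator $T'=\iota_AT\iota_X^*$ represents $m$ in the new features. The inequality $s_{3j-2}(T')\le s_j(\iota_A)s_j(T)s_j(\iota_X)$ gives

$$
s_j(T')\le C'j^{-q'},\qquad q'=q+(1-\kappa)\gamma,
$$

where $C'\ge1$ does not depend on $T$ or $j$.

Apply Theorem 1 to $Y/C'$ with the new kernels. It gives the two stated rates with $\min\{1/2,q'\}$ in place of $\vartheta$. Letting $\kappa\downarrow0$ completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 1.** *Suppose Assumptions 1–3 hold and $|m|\le1$. For every nonrandom $f\in\mathcal H$,*

$$
\|\hat\beta-\beta^*\|_2=O_p\Big(\frac{1+\|f\|_{\mathcal H}}{\sqrt n}+\|m-f\|_{L^2(P)}\Big),
$$

*with constants that are uniform in the law, the kernels and $f$.*

*Proof.* We have $\mathbb E\|\hat\Sigma-\Sigma\|_{op}\le n^{-1/2}$, so $\|\hat\Sigma^{-1}\|_{op}=O_p(1)$. Also $\|\hat\Sigma\|_{op}\le1$.

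Let $G(a,x)=a\otimes\phi(a)\otimes\psi(x)$, which has norm at most one. Let $\hat Q$ be the product of the empirical marginals. The integral $\int G\,d\hat Q$ is a tensor product of two sample means. The variance formula in Hilbert space gives

$$
\mathbb E\Big\|\int G\,d(\hat Q-Q)\Big\|\le\frac2{\sqrt n},\qquad
\mathbb E\Big\|\frac1n\sum_i(w^*G)(A_i,X_i)-\int G\,dQ\Big\|^2\le\frac{C_w}n. \tag{9}
$$

Hence the objective in (1) is $O_p(1/n)$ at the oracle weights, and therefore at $\hat w$. Since $\|\hat\Sigma^{-1}A_i\|_2^2\ge1/L$, it follows that

$$
\sup_{\|f\|_{\mathcal H}\le1}S(\hat w,f)=O_p(1/n),\qquad \frac1n\sum_i\hat w_i^2=O_p(1). \tag{10}
$$

Put $g=m-f$ and $\varepsilon_i=Y_i-m(A_i,X_i)$. Then

$$
\begin{aligned}
\hat\Sigma\hat\beta-\Sigma\beta^*
={}&\Big\{\frac1n\sum_i\hat w_iA_if(A_i,X_i)-\int af\,dQ\Big\}\\
&+\Big\{\frac1n\sum_i\hat w_iA_ig(A_i,X_i)-\int ag\,dQ\Big\}
+\frac1n\sum_i\hat w_iA_i\varepsilon_i.
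\end{aligned}
$$

The first term is $O_p(\|f\|_{\mathcal H}/\sqrt n)$ by (9) and (10). The second is $O_p(\|g\|_{L^2(P)})$ by (10), Assumption 3, and the Cauchy–Schwarz and Markov inequalities. Given the treatments and covariates, the third has second moment at most $n^{-2}\sum_i\hat w_i^2=O_p(1/n)$.

Finally,

$$
\hat\beta-\beta^*=\hat\Sigma^{-1}\big\{(\hat\Sigma\hat\beta-\Sigma\beta^*)+(\Sigma-\hat\Sigma)\beta^*\big\},
$$

and $\|\beta^*\|_2\le1/c_A$. ∎

**Lemma 2.** *There is $c_L>0$, depending only on $L$, such that the following hold for $c_A\le c_L$.*

1. *The kernels (2) satisfy Assumption 5 with $\alpha_A=\alpha_X=0$.*
2. *Matérn kernels satisfy Assumption 5 with $\alpha_A=\nu_A/(L-1)$ and $\alpha_X=\nu_X/p$.*
3. *On either domain, of dimension $d$, the inclusion between the Matérn spaces of smoothness $\nu>\nu'>0$ has singular values $O(j^{-(\nu-\nu')/d})$.*

*Proof.* For part 1, take $u_i=a_1\mathbf 1_{I_i}$ and $v_j=\mathbf 1_{J_j}$. The feature maps $2^{-1/2}(a,a\mathbf 1_{I_1},a\mathbf 1_{I_2},\dots)$ and $2^{-1/2}(1,\mathbf 1_{J_1},\mathbf 1_{J_2},\dots)$ give the norm bounds with $C_0=\sqrt2$. The treatment law is invariant under coordinate permutations, and $\|A\|_2^2>3/4$. The eigenvalues of $\Sigma$ are therefore $1/L$ and $(\mathbb E\|A\|_2^2-1/L)/(L-1)$. Both are at least $1/(4L)$.

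For parts 2 and 3, parametrize $\mathcal A$ by its first $L-1$ coordinates. On a $d$-dimensional domain, the Matérn RKHS of smoothness $\nu$ consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Its norm is equivalent to the quotient norm (Wendland, 2005, Chapter 10). In particular, it contains the affine functions.

Let $d=L-1$ and $\ell=\lceil N^{1/d}\rceil$. Divide $[0,1/L]^d$ into $\ell^d$ equal cubes and select $N$ of them. Let $I_i$ be the concentric cube of half the side length. Let $u_i$ be $a_1$ times a rescaled copy of a fixed smooth bump that equals one on $I_i$ and is supported inside the larger cube. The supports are disjoint, so

$$
\Big\|\sum_ic_iu_i\Big\|_{H^t}\le C_t\,\ell^{t-d/2}\|c\|_2
$$

for every integer $t\ge0$. Hölder's inequality on the Fourier side extends this to real $t\ge0$. Taking $t=\nu_A+d/2$ gives the required bound. The construction on $\mathcal X$ is the same, without the factor $a_1$.

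The resulting treatment law has a density bounded by a constant depending only on $L$. By compactness of the unit sphere, the volume of $\{a\in\mathcal A:|v^\intercal a|\le t\}$ tends to zero as $t\downarrow0$, uniformly over unit vectors $v$. Hence $\Pr(|v^\intercal A|>t_L)\ge1/2$ for some $t_L>0$ and all such $v$. Parts 1 and 2 follow with $c_L=\min\{1/(4L),t_L^2/2\}$.

For part 3, take the minimum-norm extension of a function to $\mathbb R^d$ and multiply it by a fixed smooth cutoff equal to one on the domain. Expand the result in a Fourier series on a larger cube. Retaining the frequencies of size at most $\ell$ defines an operator of rank $O(\ell^d)$. Its error, from $H^{\nu+d/2}$ to $H^{\nu'+d/2}$, is $O(\ell^{-(\nu-\nu')})$. ∎

The next lemma is a version of the method of two fuzzy hypotheses (Tsybakov, 2009).

**Lemma 3.** *Suppose Assumption 5 holds. Fix $\delta$, $\theta$ and a prior on $(h,z)$ as in Appendix A. If $(h,z)$ is admissible with probability at least $0.9$ and $\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le0.1$, then $\mathfrak r_n(\mathcal P(s))\ge\delta\theta/4$. If in addition $\bar h_j\ge h_{ij}/C_w$ almost surely for all $i,j$, the same bound holds for $\mathcal P_\circ(s)$.*

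*Proof.* Define $Uc=\sum_ic_iu_i$ and $Vc=\sum_jc_jv_j$. The outcome function of the cell model is represented by

$$
T=\sigma\delta\,(\theta\,a_1\otimes1+UMV^*).
$$

The first summand of $T$ has rank one and norm at most $\delta C_0^2\le1/2$. By (b), the second has $j$th singular value at most $s_{j+1}/2$. Hence $s_1(T)\le1$ and $s_{j+1}(T)\le s_{j+1}$ for all $j$. Admissible arrays therefore give laws in $\mathcal P(s)$, and in $\mathcal P_\circ(s)$ under the additional condition.

By (3) and (c), $\|\beta^*-\sigma\delta\theta e_1\|_2\le\delta\theta/4$. If also $\|\tilde\beta-\beta^*\|_2\le\delta\theta/4$, then

$$
\sigma(\tilde\beta_1-\tilde\beta_2)\ge\delta\theta(1-\sqrt2/2)>0.
$$

An estimator achieving this accuracy with probability at least $3/4$ throughout the class would thus give a test between $\mathbb P^+$ and $\mathbb P^-$ with total error at most $2(0.1+0.25)=0.7$. Every test has total error at least $1-\operatorname{TV}(\mathbb P^+,\mathbb P^-)\ge0.9$, a contradiction. ∎

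**Lemma 4.** *Under Assumption 5, $\mathfrak r_n(\mathcal P(s))\ge\mathfrak r_n(\mathcal P_\circ(s))\ge c/\sqrt n$.*

*Proof.* Take $N=r=1$ and $h=z=\theta=1$, so that $M=0$ and $w^*=1$. Then $H^2(\mathbb P^+,\mathbb P^-)\le2n\delta^2$. Apply Lemma 3 with $\delta=1/(20C_0^2\sqrt n)$. ∎

The last lemma combines a grid argument in the style of Ehlich and Zeller (1964) with polynomial dependence on the reciprocal of the number of atoms. Zhandry (2012) used such dependence for small-range distributions.

**Lemma 5.** *For every integer $k\ge1$, there is a signed measure $\rho$ on $\{1,\dots,16k^4\}$ with $\|\rho\|_1\le2$ and the following property. Let $\pi$ be a distribution on a finite set, and let $\hat\pi^{(t)}$ be the empirical distribution of $t$ independent draws from $\pi$. Then every polynomial $\Psi$ of degree at most $k$ satisfies*

$$
\sum_t\rho(t)\,\mathbb E\Psi(\hat\pi^{(t)})=\Psi(\pi).
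$$

*In particular, $\sum_t\rho(t)=1$.*

*Proof.* Let $t_0=4k^2$. Let $f$ be a univariate polynomial of degree at most $k$, and write $\|f\|$ for its supremum norm on $[0,1/t_0]$. Markov's polynomial inequality gives $\|f'\|\le2k^2t_0\|f\|$. Every point of the interval is within $t_0^{-2}$ of $1/t$ for some integer $t\in[t_0,t_0^2]$. Therefore

$$
\|f\|\le\max_{t_0\le t\le t_0^2}|f(1/t)|+\tfrac12\|f\|,
\qquad\text{so}\qquad
|f(0)|\le2\max_{t_0\le t\le t_0^2}|f(1/t)|.
$$

By the Hahn–Banach theorem, there is $\rho$ supported on these integers with $\|\rho\|_1\le2$ and $\sum_t\rho(t)f(1/t)=f(0)$ for all such $f$.

It remains to show that $\mathbb E\Psi(\hat\pi^{(t)})$ is a polynomial in $1/t$ of degree at most $k$, with constant term $\Psi(\pi)$. This is clear for constant $\Psi$. For a monomial $\prod_{u=1}^l\hat\pi^{(t)}(j_u)$ with $1\le l\le k$, expand the product as an average over the $t^l$ choices of sample indices. Group these choices by their pattern of equalities.

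A pattern with $b$ distinct indices contributes $t(t-1)\cdots(t-b+1)/t^l$ times a number that does not depend on $t$. This factor is a polynomial in $1/t$ of degree at most $l$. Its constant term is one if $b=l$ and zero otherwise. The pattern with $b=l$ carries the coefficient $\prod_u\pi_{j_u}$, which is the value of the monomial at $\pi$. ∎
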